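# PageRank on Directed k-Nearest-Neighbor Graphs Has a Continuum Limit at Polylogarithmic Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

PageRank and related methods run a random walk on the directed $k$-nearest-neighbor ($k$-NN) graph of a sample. For $n$ points in $\mathbb R^d$, the known continuum limits of this walk require $k\gg n^{2/(d+2)}$. The known pointwise limit of its stationary distribution also assumes an equicontinuity property, which Hashimoto, Sun and Jaakkola left as a conjecture. We prove that in every dimension $d\ge2$ it suffices that $(\log n)^{C(d)}\le k=o(n)$. Almost surely, the walk converges to a reflected diffusion, and the stationary distribution and PageRank vector converge uniformly away from the boundary. No equicontinuity is assumed. The proof bounds every order of a multiscale expansion, and controls the drift created by noise through analytic continuation in the sampling density.

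## 1 Introduction

Many learning methods replace a data set by its $k$-NN graph and then run a random walk. The graph is directed, since being a nearest neighbor is not a symmetric relation. Every out-degree equals $k$, yet the walk prefers regions of high density.

Hashimoto, Sun and Jaakkola (2015) quantified this preference. For a sample from a density $p$, they showed that the stationary probability of a vertex $x$ is asymptotically proportional to $p(x)^{1+2/d}$. Their theorem assumes that $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. It also assumes that the rescaled stationary distributions are equicontinuous, which they conjectured to be automatic. Their experiments show accurate results at logarithmic $k$, far outside the range of the theorem.

The polynomial threshold has a simple source. Let $r\asymp(k/n)^{1/d}$ be the edge length. One step has a systematic drift of order $r^2$ and a sampling error in the drift of order $r/\sqrt k$. When $k\ll n^{2/(d+2)}$, the error dominates. For undirected graphs, variational methods get around this difficulty. The directed walk is not reversible, and its invariant measure is the unknown.

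We show that the sampling errors cancel over many steps. The results are as follows.

- **A diffusion limit at polylogarithmic degree.** For $d\ge2$ and $(\log n)^{C(d)}\le k=o(n)$, the walk converges to a reflected diffusion for almost every sample (Theorem 3.8).
- **Uniform consistency of PageRank.** In the same range, the stationary distribution satisfies
$$\max_{X_i\in\Gamma}\Big|\,n\pi_n(X_i)-\frac{p(X_i)^{1+2/d}}{\int p^{2+2/d}}\Big|\to0\quad\text{a.s.}$$
on every compact subset $\Gamma$ of the interior of the support. The analogous statement holds with teleportation (Theorem 3.9). For $k$-NN graphs with $C^2$ densities, this proves the equicontinuity conjecture in the interior.
- **A bound on noise-induced drift.** We control the perturbation expansion of a non-reversible walk whose environment is only approximately symmetric (Proposition 3.5).

## 2 Related works

**Directed neighborhood graphs.** Von Luxburg and Alamgir (2013) posed the problem of estimating a density from the unweighted $k$-NN graph. Ting, Huang and Jordan (2010) obtained diffusion limits for $k$-NN graphs, and Hashimoto et al. (2015) studied the stationary distribution. Yuan, Calder and Osting (2022) proved a continuum limit for PageRank on a related class of directed geometric graphs. These continuum limits rest on consistency of a single step and require polynomial degree.

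**Undirected graphs.** For symmetrized $k$-NN graphs, variational and spectral convergence are known at nearly logarithmic degree (García Trillos, 2019; Calder and García Trillos, 2022). Those arguments use symmetry of the weights.

**Random walks in random environments.** Our multiscale scheme follows the renormalization idea of Bricmont and Kupiainen (1991); see also Sznitman and Zeitouni (2006). These works treat fixed small disorder with a stationary, symmetric law in dimension $d\ge3$. Our disorder tends to zero, which removes their hardest difficulty, traps. On the other hand, we include $d=2$, and our environment is neither stationary nor symmetric. Its asymmetry is the signal that must be computed.

We also use corrected test functions (Ethier and Kurtz, 1986) and a dyadic martingale decomposition in the spirit of Peligrad and Utev (2005). Representing complex weights by probability measures on complex variables is an idea known in physics (Weingarten, 2002).

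## 3 Methods

### 3.1 Problem statement

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be bounded, open and connected, with smooth boundary. Let $X_1,X_2,\dots$ be independent with a strictly positive density $p\in C^2(\bar\Omega)$. The walk $W_t$ on $\{X_1,\dots,X_n\}$ moves to a uniformly chosen one of the $k$ nearest other points. Its transition operator is $P$, and $E_x$ denotes expectation over the walk from $x$ with the sample fixed.

Let $\omega$ be the volume of the unit ball, and put
$$r=\Big(\frac{k}{n\omega}\Big)^{1/d},\qquad a=\frac{p^{-2/d}}{d+2},\qquad b=a\nabla\log p,\qquad \mathcal Gf=\tfrac12a\Delta f+b\cdot\nabla f .$$
With Neumann boundary conditions, $\mathcal G$ generates a Feller reflected diffusion. It is symmetric with respect to the probability density $m_0\propto p^{2+2/d}$.

We use two consequences of Schauder theory. For $\varphi\in C^1(\bar\Omega)$ and $\beta>0$, the Neumann problem $\beta f-\mathcal Gf=\beta\varphi$ has a unique solution $f=\mathcal R_\beta\varphi\in C^2(\bar\Omega)$. The Neumann problem $\mathcal Gf=\varphi-\int\varphi m_0$ also has a solution in $C^2(\bar\Omega)$.

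For fixed $\beta\ge0$, let $\alpha=\beta r^2$, and let $\nu_n$ be uniform on the vertices. A *PageRank vector* is a probability vector satisfying
$$\pi_n=\alpha\nu_n+(1-\alpha)\pi_nP .$$
For $\beta=0$ it is a stationary distribution. For $\beta>0$, put $m_\beta=m_0\,\mathcal R_\beta(p/m_0)$.

**Standing assumption.** We have $(\log n)^{C_*}\le k=o(n)$, where $C_*$ is a sufficiently large constant depending only on $d$.

**Conventions.** Put $\ell=\lceil\log^2n\rceil$. We write $x\lesssim y$ if $x\le\ell^Cy$ for large $n$, with an exponent depending only on $d$. Other constants may depend on $\Omega$ and $p$. The constant $C_*$ is chosen last, so that each fixed positive power of $k$ below exceeds the powers of $\ell$ that occur. A quantity is *negligible* if it decays faster than every power of $n$. An event is *overwhelming* if its complement has negligible probability.

### 3.2 One step of the walk

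Call a set *simple* if it is a Boolean combination of at most $2d+3$ balls and half-spaces. Let $\eta$ be an i.i.d. sample or a Poisson process whose mean measure $\bar\eta$ has total mass at most polynomial in $n$. The Vapnik–Chervonenkis relative deviation inequality gives, with probability at least $1-e^{-\ell^2}$,
$$|\eta(S)-\bar\eta(S)|\le C\big(\ell\sqrt{\bar\eta(S)}+\ell^2\big)\quad\text{for all simple }S. \tag{1}$$
In the Poisson case, one first conditions on the number of points. By integrating over level sets, (1) also controls integrals of linear functions and their squares over balls and differences of balls.

Fix a smooth function $D$ that is positive in $\Omega$ and equals the signed distance to $\partial\Omega$ near the boundary. Let $R(x)$ be the $k$-NN radius at $x$, and put $\delta=\ell k^{-1/2}$.

**Lemma 3.1.** *With overwhelming probability, the following holds at every vertex $x$, with $Y=W_1-x$. We have $cr\le R(x)\le C_0r$. If $\operatorname{dist}(x,\partial\Omega)\ge C_0r$, then $R(x)=rp(x)^{-1/d}(1+O(r+\delta))$ and*
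$$E_xY=r^2b(x)+O(r^3+r\delta),\qquad E_xYY^\top=r^2a(x)I+O(r^3+r^2\delta).$$
*Otherwise, for some $0\le\lambda\le Cr$,*
$$E_xY=\lambda\nabla D(x)+O(r^2+r\delta),\qquad E_x(\nabla D(x)\cdot Y)^2\ge cr^2 .$$

*Proof.* The radius estimates follow from (1). By (1), the first two moments of $Y$ equal those of $(n/k)p(y)\,dy$ on $B(x,R(x))\cap\Omega$, up to $O(r\delta)$ and $O(r^2\delta)$ respectively. In the interior, expand $p$ around $x$.

Near the boundary, replace $p$ by $p(x)$ and $\Omega$ by the half-space $\{y:D(x)+\nabla D(x)\cdot(y-x)>0\}$. This changes the measure by $O(r)$ in total variation. The resulting truncated ball contains a half-ball, and its centroid is displaced from $x$ in the direction $\nabla D(x)$. ∎

Call $(n,k)$ *dense* if $r>\ell^3k^{-1/2}$, and *sparse* otherwise. In the dense case $r\delta=o(r^2)$, so one step is already consistent. Sections 3.3–3.5 treat the sparse case.

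### 3.3 A local model

We rescale so that edges have length about one. For an infinite, locally finite configuration $\eta\subset\mathbb R^d$, put $\mu=(\omega/k)\eta$. For every $z\in\mathbb R^d$, let $P(z,\cdot)$ be uniform on the $k$ nearest points of $\eta\setminus\{z\}$, with mass shared equally among ties.

Let $K$ denote convolution with the uniform density on the unit ball, and also that density. Put $V=P-K$. Let $\iota(z)=z$, so that $K\iota=\iota$. Set
$$\varepsilon_0=\ell^3k^{-2/5},\qquad h=k^{-1/(d+1)}.$$

Tile $\mathbb R^d$ by a grid of cubes of side $4\ell$, called *cells*. The *block* of a cell is the union of the $3^d$ cells touching it. A cell is *regular* if:

- every cell $c$ in its block has $\mu(c)\le2|c|$;
- $|\mu(S)-|S||\le\varepsilon_0$ whenever $S$ lies in the block and is an intersection of two closed balls of radii at most $2$.

Define the kernel
$$A(x,y)=\mathbf 1\{\text{the cell of }x\text{ is regular}\}\sum_{j=1}^{\ell}(V^jK)(x,y).$$

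**Lemma 3.2.** *For $z$ within distance $3\ell$ of a regular cell, $R(z)=1+O(\varepsilon_0)$ and $|VK(z,y)|\le C\varepsilon_0$. The measure $V^2(z,\cdot)$ has total variation at most $C\varepsilon_0$.*

*Consequently, $A(x,\cdot)$ has integral zero, is supported in $B(x,2\ell+1)$, and depends only on the block of $x$. Moreover, $|A(x,y)|\le\bar A(x-y)$ for a deterministic function with $\int(1+|y|)\bar A(y)\,dy\le C\varepsilon_0$.*

*Proof.* The radius estimate follows from regularity. Put $V_0(z,dy)=K(z-y)(\mu(dy)-dy)$. Concentric balls are nested, so the rows of $V-V_0$ have total variation at most $C\varepsilon_0$. Also,
$$V_0K(z,y)=\omega^{-2}(\mu-\mathrm{Leb})\big(B(z,1)\cap B(y,1)\big).$$
This is $O(\varepsilon_0)$ and vanishes for $|z-y|>2$. Finally, $V_0^2(z,dy)=V_0K(z,y)(\mu(dy)-dy)$. This proves the first statements.

Rows of $V$ have total variation at most $2$. Hence $|V^jK(x,y)|\le C\varepsilon_0(C\varepsilon_0)^{\lfloor(j-1)/2\rfloor}$, with support in $|x-y|\le2j+1$. Sum over $j$ and use $V1=0$. ∎

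For real $g$, the *$g$-model* is the Poisson process with intensity $(k/\omega)(1+g)$. We write $\mathbb E$ and $\|\cdot\|_q$ for expectations and $L^q$ norms over the environment.

**Lemma 3.3.** *Suppose that $\|g\|_\infty=o(\varepsilon_0)$ and that $g$ is $\gamma$-Lipschitz, where $1/n\le\gamma\lesssim k^{-1/2}$. With probability at least $1-e^{-\ell^2}$, a given cell is regular and $|A\iota|\lesssim k^{-1/2}$ throughout it. For every $x$,*
$$\|A\iota(x)\|_\ell\lesssim k^{-1/2},\qquad \Big|\mathbb EA\iota(x)-\int K(y)\,y\,g(x+y)\,dy\Big|\lesssim\gamma\sqrt h .$$

*Proof.* Assume (1) in the block of $x$. Then the cell is regular. For simple sets of bounded diameter in the block, the measure $\mu'=\mu-(1+g(x))\mathrm{Leb}$ satisfies
$$|\mu'(S)|\lesssim\sqrt{|S|/k}+1/k.$$
Put $J(z)=\int K(y-z)(y-z)\,\mu(dy)$. The Lebesgue integral of $y-z$ over a ball centered at $z$ vanishes. We may therefore compute both $J$ and $V\iota$ using $\mu'$, with an error $\lesssim1/k$ for ties. Since $\varepsilon_0\lesssim h$, this gives
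$$|J|\lesssim k^{-1/2},\qquad |V\iota-J|\lesssim\sqrt{h/k},\qquad |J(z)-J(z')|\lesssim\sqrt{h/k}\ \text{ if }|z-z'|\le\sqrt d\,h .$$

Partition space into cubes of side $h$. The masses given to these cubes by $P(z,\cdot)$ and $K(z,\cdot)$ differ in total by
$$\lesssim\varepsilon_0+h^{-d}\big(\sqrt{h^d/k}+1/k\big)\lesssim\sqrt h .$$
Thus $|VJ|\lesssim\sqrt{h/k}$, and hence $|V^2\iota|\lesssim\sqrt{h/k}$. Summing the higher powers by Lemma 3.2 yields
$$|A\iota-J|\le\ell^C\sqrt{h/k}\quad\text{throughout the cell}. \tag{2}$$
Since $|A\iota|\le1$ always, the moment bound follows.

For the mean, let $N=\sum_{j=1}^\ell V^j\iota(x)-J(x)$ if $R\le2$ on $B(x,2\ell)$ and this vector satisfies the bound in (2). Otherwise let $N=0$. Then $N$ depends only on $\eta\cap B(x,2\ell+2)$ and changes sign under reflection through $x$. Its mean is therefore zero under the constant intensity $(k/\omega)(1+g(x))$.

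The total variation distance between Poisson processes is at most the $L^2$ distance between the square roots of their intensities. On this ball, that distance is $\lesssim\gamma\sqrt k$. Hence $|\mathbb EN|\lesssim\gamma\sqrt h$ in the $g$-model. Finally, $N=A\iota(x)-J(x)$ outside an event with negligible contribution, and $\mathbb EJ(x)$ is the stated integral. ∎

### 3.4 Perturbation terms of all orders

For a random complex kernel, define
$$[F]_q=\sup_x\int\|F(x,y)\|_q\,dy .$$
Hölder's and Minkowski's inequalities give $[FG]_q\le[F]_{q_1}[G]_{q_2}$ when $1/q=1/q_1+1/q_2\le1$. Multiplication by $K$ on either side does not increase this norm.

We need two standard estimates. First, multiply the density of $K^t$ by a smooth radial cutoff at radius $\ell\sqrt t$, and normalize it to a probability density $\tilde K_t$. Then
$$\|K^t-\tilde K_t\|_{L^1}\le Ce^{-c\ell^2},\qquad \|\nabla^j\tilde K_t\|_\infty\le Ct^{-(d+j)/2}\quad(j\le2,\ t\ge t_0(d)). \tag{3}$$
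The first bound is Hoeffding's inequality. The second follows by Fourier inversion from $|\hat K(\xi)|\le(1+c|\xi|^2)^{-1/4}$. We put $\tilde K_0=I$.

Second, suppose that independent random data are attached to the cells. Call a field $\xi$ *$\rho$-local* if $\xi(z)$ depends only on cells meeting $B(z,\rho)$. Suppose that $\|\xi(z)\|_q\le M$ and that $\xi$ vanishes outside a ball of radius $L\ge\rho\ge\ell$. Then, for $2\le q\le\ell^2$,
$$\Big\|\int(\xi-\mathbb E\xi)\Big\|_q\lesssim M(\rho L)^{d/2}. \tag{4}$$
To see this, split the integral into cubes of side $\rho$, and group these into boundedly many independent families. In each family, apply the Marcinkiewicz–Zygmund inequality $\|\sum\xi_i\|_q\le C\sqrt q\,(\sum\|\xi_i\|_q^2)^{1/2}$ for independent centered variables.

For powers of two $\tau\le t\le n$, put
$$\mathcal L_{\tau,t}F=\sum_{i+j=t/\tau-1}K^{i\tau}FK^{j\tau}\qquad(i,j\ge0).$$

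**Lemma 3.4.** *Let $\ell\le\rho\lesssim\sqrt\tau$ and $2\le q\le\ell^2$. Suppose that the rows $F(z,\cdot)$ are $\rho$-local, are supported in $B(z,\rho)$, and have integral zero. If the average of $\mathbb EF\iota$ over each cell has norm at most $v_0$, then*
$$[\mathcal L_{\tau,t}F]_q\lesssim[F]_q+v_0\sqrt t/\tau .$$

*Proof.* Each term with $\min(i,j)<t_0$ costs at most $[F]_q$. In the other terms, (3) lets us replace the powers of $K$ by $\tilde K$. Since rows of $F$ have integral zero, the $(x,y)$ entry of a term is $\int\xi(z)\,dz$, where
$$\xi(z)=\tilde K_{i\tau}(x-z)\int F(z,w)\big(\tilde K_{j\tau}(w-y)-\tilde K_{j\tau}(z-y)\big)\,dw .$$

*Fluctuation.* By (3), $\|\xi(z)\|_q\lesssim[F]_q\,j^{-1/2}(ij\tau^2)^{-d/2}$. The field is supported in a ball of radius $\lesssim\sqrt{\tau\min(i,j)}$. It vanishes unless $|x-y|\lesssim\sqrt{\tau\max(i,j)}$. Applying (4) and integrating over $y$ bounds the centered term by
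$$\lesssim[F]_q\,j^{-1/2}\min(i,j)^{-d/4}\le[F]_q/\min(i,j).$$
The last inequality uses $d\ge2$. The sum over $i$ is $\lesssim[F]_q$.

*Mean.* Put $u=\mathbb EF\iota$, so that $|u|\le\rho[F]_q$. By Taylor's formula, $\mathbb E\xi(z)$ equals
$$u(z)\cdot\tilde K_{i\tau}(x-z)\nabla\tilde K_{j\tau}(z-y)$$
plus a remainder whose absolute integral over $z,y$ is $\lesssim[F]_q/j$.

Split $u$ into its cell averages and a part with mean zero on each cell. The averages contribute $\lesssim v_0(j\tau)^{-1/2}$. For the other part, subtract from the smooth factor its value at the center of each cell. By (3), this part contributes $\lesssim[F]_q((ij)^{-1/2}+j^{-1})$. Summing over $i$ proves the lemma. ∎

To apply the lemma repeatedly, we must bound the mean drift of products of $A$. For constant $g$, its cell averages vanish by symmetry. We transfer this cancellation to slowly varying $g$ by allowing $g$ to be complex.

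**Complex intensities.** Let $\lambda_0=k/\omega$ and $\Lambda=(\lambda_0(4\ell)^d)^{-1/2}$, so that $1/\Lambda\lesssim\sqrt k$. For $0\le m\le\ell$, let $\mathcal C_m$ be the class of complex Lipschitz functions whose values lie within distance $(1-\frac m{2\ell})\Lambda$ of the real interval $[-\frac14,\frac14]$.

For a bounded function $\Psi$ of the configuration in a bounded set $U$, define
$$\langle\Psi\rangle_g=e^{-\lambda_0\int_U(1+g)}\sum_{j\ge0}\frac{\lambda_0^j}{j!}\int_{U^j}\Psi(\{x_1,\dots,x_j\})\prod_{i\le j}(1+g(x_i))\,dx .$$
This does not change when $U$ is enlarged, and it is entire along every complex line of bounded functions $g$.

For $g\in\mathcal C_0$, draw $\eta$ from the $(\operatorname{Re}g)$-model. For each cell $c$, put
$$Z_c=e^{-\mathrm i\lambda_0\int_c\operatorname{Im}g}\prod_{x\in\eta\cap c}\frac{1+g(x)}{1+\operatorname{Re}g(x)} .$$
If $U$ is a union of cells, then $\langle\Psi\rangle_g=\mathbb E[\Psi\prod_{c\subset U}Z_c]$. Also, $1\le|Z_c|\le e^{2\Lambda^2\eta(c)}$. In particular, $|Z_c|\le e^4$ when $\mu(c)\le2|c|$.

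Given $\eta$, draw independent multipliers $w_c$. If $Z_c=1$, take $w_c=1$. Otherwise take $w_c=se^{\mathrm i\theta}$, where $s=1+2|Z_c|$ and $\theta\in[0,2\pi)$ has density
$$\frac1{2\pi}\Big(1+2\operatorname{Re}\sum_{j\ge1}Z_cs^{-j}e^{-\mathrm ij\theta}\Big).$$
This density is nonnegative, and $\mathbb E[w_c^j\mid\eta]=Z_c$ for **every** $j\ge1$.

Define $A^g(x,y)=A(x,y)\prod_cw_c$, with the product over the block of $x$. In a product of entries of $A^g$, each cell on which the product depends contributes a positive power of its multiplier. Therefore
$$\mathbb E\prod_iA^g(x_i,y_i)=\Big\langle\prod_iA(x_i,y_i)\Big\rangle_g. \tag{5}$$
The pairs $(\eta\cap c,w_c)$ are independent across cells, and the rows of $A^g$ have integral zero. By Lemma 3.2, $[A^g]_\infty\le\varepsilon:=C\varepsilon_0$. For real $g$ we have $A^g=A$.

Let $H_t^m$ be the part of $(K+A^g)^t$ of degree $m$ in $A^g$. For $t\le n$, it is a sum of at most $n^m$ words $K^{i_0}A^gK^{i_1}\cdots A^gK^{i_m}$. To *truncate* a sum of such words, replace each $K^i$ by $\tilde K_i$.

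For $1\le m\le\ell$, truncation changes the sum by at most $n^{-3}\varepsilon^m$ in $[\cdot]_\infty$. This follows from (3), because $\ell\log n=o(\ell^2)$. The truncated rows have integral zero, and their support and locality radii are at most $C\ell^2\sqrt t$.

**Proposition 3.5.** *There is $\Theta=\ell^{C(d)}$ with the following property. Let $1\le m\le\ell$, let $g\in\mathcal C_m$ be $\gamma$-Lipschitz with $\gamma>0$, and put $u_t=\gamma\sqrt t/\Lambda$. For every power of two $t\le n$,*
$$[H_t^m]_{\ell^2/m}\le\Theta^{2m-1}\varepsilon^m(1+u_t)^m .$$

*Proof.* We use induction on $m$, simultaneously for all $g$, $\gamma$ and $t$. Squaring gives
$$H_{2\tau}^m=K^\tau H_\tau^m+H_\tau^mK^\tau+F_{2\tau}^m,\qquad F_{2\tau}^m=\sum_{j=1}^{m-1}H_\tau^jH_\tau^{m-j}.$$
Set $F_1^1=A^g$ and $F_1^m=0$ for $m\ge2$. Iterating, we get $H_t^m=\sum_{\tau\le t}\mathcal L_{\tau,t}F_\tau^m$, where $\tau$ runs over powers of two.

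Let $F$ be the truncation of $F_\tau^m$, and put $M=\Theta^{2m-2}\varepsilon^m$. The induction hypothesis, or $[A^g]_\infty\le\varepsilon$ when $m=1$, gives
$$[F]_{\ell^2/m}\le2\ell M(1+u_\tau)^m\qquad\text{for every }g\in\mathcal C_{m-1}. \tag{6}$$

Fix a cell with center $x_0$, and let $\Xi(g)$ be the average of $\mathbb EF\iota$ over it. We claim that, for $g\in\mathcal C_m$,
$$|\Xi(g)|\lesssim\sqrt\tau\,M\,u_\tau(1+u_\tau)^{m-1}. \tag{7}$$

By (5), $\Xi(g)=\langle\Psi\rangle_g$ for a bounded function $\Psi$ that does not involve $g$. It depends only on the configuration in $B(x_0,\rho)$, where $\rho=C\ell^2\sqrt\tau$. Reflection through $x_0$ preserves the grid and the definitions of $A$ and $\tilde K$, so it changes the sign of $\Psi$. Thus $\Xi$ vanishes at constant functions.

Let $\Pi$ be the projection onto $B(x_0,\rho)$, and put
$$g_z(x)=g(x_0)+z\big(g(\Pi x)-g(x_0)\big),\qquad z_*=\frac{\Lambda}{2\ell\gamma\rho}.$$
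Then $z\mapsto\Xi(g_z)$ is entire, vanishes at $0$, and equals $\Xi(g)$ at $1$. Note that $1/z_*\lesssim u_\tau$.

For $|z|\le z_*$, we have $|g_z-g(x_0)|\le\Lambda/(2\ell)$, so $g_z\in\mathcal C_{m-1}$. Also, $g_z$ is $z_*\gamma$-Lipschitz, and the corresponding value of $u_\tau$ is at most $1/\ell$. Since $m\le\ell$, (6) gives $|\Xi(g_z)|\lesssim\sqrt\tau M$ on this disc. If $z_*\ge1$, the Schwarz lemma yields (7). If $z_*<1$, then $1+u_\tau\lesssim u_\tau$, and (7) follows directly from (6).

Apply Lemma 3.4 with (6) and (7). Since $u_\tau\sqrt{t/\tau}=u_t$, we obtain
$$[\mathcal L_{\tau,t}F]_{\ell^2/m}\lesssim M(1+u_t)^m.$$
There are at most $\ell$ values of $\tau$, and each truncation error contributes at most $n^{-2}\varepsilon^m$. The total is at most $\ell^CM(1+u_t)^m$, where $C$ depends on neither $m$ nor $\Theta$. Take $\Theta=\ell^C$. ∎

### 3.5 Many steps of the walk

We return to the original sample.

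**Proposition 3.6.** *In the sparse case, the following holds with overwhelming probability. Let $T$ be any power of two with $\sigma:=r\sqrt T\le k^{-2/5}$. Let $x$ be any vertex with $\operatorname{dist}(x,\partial\Omega)\ge\ell^3\sigma$, and put $Y=W_T-x$. Then*
$$|E_xY-\sigma^2b(x)|\lesssim\sigma^2\sqrt h+\sigma k^{-1/2},\qquad |E_xYY^\top-\sigma^2a(x)I|\lesssim\sigma^2k^{-2/5}.$$
*Moreover, $E_x|Y|^4\le C\sigma^4$, and the event $\max_{t\le T}|W_t-x|>\ell\sigma$ has negligible probability.*

*Proof.* It suffices to treat a Poisson sample of intensity $np$, because this has exactly $n$ points with probability at least $c/\sqrt n$. By a union bound, we may fix $T$ and a point $x_0$ of a grid of mesh $r$ with $\operatorname{dist}(x_0,\partial\Omega)\ge\ell^3\sigma/2$. We consider starting vertices within $O(r)$ of $x_0$.

Rescale around $x_0$ by $R_0=rp(x_0)^{-1/d}$. Let $L=\ell^2\sqrt T$, let $\Pi$ be the projection onto $B(0,L)$, and put
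$$g(y)=\frac{p(x_0+R_0\Pi y)}{p(x_0)}-1,\qquad v=\frac{\nabla g(0)}{d+2}.$$
We can couple the rescaled sample with the $g$-model so that they agree on $B(0,L)$. We have $\|g\|_\infty=o(\varepsilon_0)$, and $g$ is $\gamma$-Lipschitz with $\gamma=Cr\lesssim k^{-1/2}$.

*Step 1: the expansion.* Here $u_T\lesssim k^{1/10}$, so $\varepsilon(1+u_T)\lesssim k^{-3/10}$. Write any $t\le T$ in binary. There are at most $\ell^m$ ways to distribute degree $m$ among the resulting factors. Proposition 3.5 therefore gives $[H_t^m]_{\ell^2/m}\le(\ell^Ck^{-3/10})^m$. The truncated kernel has range $\lesssim\sqrt t$, and the full kernel has range $O(n)$. Hence
$$\|H_t^m\iota(y)\|_\ell\lesssim\sqrt t\,(\ell^Ck^{-3/10})^m\qquad(1\le m\le\ell). \tag{8}$$
The terms with $2\le m\le\ell$ sum to $\lesssim\sqrt t\,k^{-3/5}$.

For $m=1$ we use the identity $H_t^1\iota=\sum_{i<t}K^iA\iota$. By Lemma 3.3 and Taylor's formula, $|\mathbb EA\iota-v|\lesssim r\sqrt h$ on $B(0,L-1)$. By Lemma 3.3, (3) and (4), the centered $i$th summand has $L^\ell$ norm $\lesssim k^{-1/2}(1+i)^{-d/4}$. Put
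$$Q_t=K^t+\sum_{m=1}^\ell H_t^m,\qquad \Delta_t=rt\sqrt h+\sqrt{t/k}.$$
Since $d\ge2$, we have shown that
$$\|Q_t\iota(y)-y-tv\|_\ell\lesssim\Delta_t\qquad(|y|\le L/2,\ t\le T). \tag{9}$$

*Step 2: corrected coordinates.* For a power of two $\tau\le T$, let $\chi_\tau=\tau^{-1}\sum_{t<\tau}(Q_t\iota-tv)$. Since $(K+A)Q_t=Q_{t+1}+AH_t^\ell$,
$$(K+A-I)\chi_\tau=\frac{Q_\tau\iota-\iota}{\tau}+\frac1\tau\sum_{t<\tau}AH_t^\ell\iota .$$
The last sum is negligible in $L^\ell$ by (8). Thus, for $|y|\le L/2$,
$$\|\chi_\tau(y)-y\|_\ell\lesssim\Delta_\tau,\qquad \|(K+A-I)\chi_\tau(y)-v\|_\ell\lesssim\Delta_\tau/\tau .$$
Apply Markov's inequality with the $\ell$th moment and a union bound. With overwhelming probability, the same bounds hold for the absolute integrals over every unit lattice cube in this ball. We also assume the event of Lemma 3.3 for every cell meeting $B(0,L)$.

Let $U=\sum_{j=0}^\ell V^j$ and $\psi_\tau=UK\chi_\tau=(K+A)\chi_\tau$. The rows of $U$ have bounded total variation by Lemma 3.2. Using $P=K+V$, we find
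$$\psi_\tau-\iota=UK(\chi_\tau-\iota)+A\iota,\qquad (P-I)\psi_\tau=K(K+A-I)\chi_\tau+V^{\ell+1}K\chi_\tau .$$
The last term is negligible by Lemma 3.2. Convolution with $K$ turns the integral bounds into uniform bounds. So everywhere in $B(0,L/4)$, including at sample points,
$$|\psi_\tau-\iota|\lesssim\Delta_\tau,\qquad |(P-I)\psi_\tau-v|\lesssim\Delta_\tau/\tau. \tag{10}$$

*Step 3: martingales.* Let $S$ be the exit time from $B(0,L/8)$. Until then, the model walk and the true walk agree. For a function $f$, define the martingale
$$N_t^f=f(W_{t\wedge S})-f(W_0)-\sum_{j<t\wedge S}(P-I)f(W_j).$$
By (10),
$$\big|W_{t\wedge S}-W_0-(t\wedge S)v-N_t^{\psi_T}\big|\lesssim\Delta_T\qquad(t\le T). \tag{11}$$

Decompose $\psi_T=\iota+(\psi_1-\iota)+\sum_{\tau<T}(\psi_{2\tau}-\psi_\tau)$. By (10), the martingale of $\psi_{2\tau}-\psi_\tau$ changes by $\lesssim\Delta_\tau$ over any interval of at most $\tau$ steps. Apply Azuma's maximal inequality at multiples of $\tau$. The maximum of this martingale up to time $T$ is sub-Gaussian at scale
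$$\lesssim\Delta_\tau\sqrt{T/\tau}\lesssim k^{-2/5}\sqrt T .$$
The same holds for $\psi_1-\iota$. Also, $T|v|+\Delta_T\lesssim k^{-2/5}\sqrt T$.

Consequently, $W_{t\wedge S}-W_0$ equals $N_t^\iota$ plus a remainder whose maximum is sub-Gaussian at scale $\lesssim k^{-2/5}\sqrt T$. The increments of $N^\iota$ are bounded by $4$. This gives the tail and fourth-moment bounds, and shows that $S\le T$ has negligible probability.

Before time $S$, Lemma 3.1 shows that the conditional covariances of these increments differ from $I/(d+2)$ by $\lesssim k^{-2/5}$. This gives the second-moment estimate. Taking expectations in (11) gives the drift estimate, since $R_0Tv=\sigma^2b(x_0)$ and $|x-x_0|=O(r)$. ∎

### 3.6 Diffusion limit

By Borel–Cantelli, almost surely (1), Lemma 3.1 and, when applicable, Proposition 3.6 hold for all large $n$. Fix such a sample, whose empirical measure also converges weakly to $p$.

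**Lemma 3.7.** *Let $f\in C^2(\bar\Omega)$ satisfy the Neumann condition, and fix $t_1>0$. Uniformly over vertices $x$ and integers $0\le N\le t_1r^{-2}$,*
$$P^Nf(x)-f(x)-r^2\sum_{j<N}P^j\mathcal Gf(x)\to0 .$$

*Proof.* Extend $f$ to a compactly supported $C^2$ function on $\mathbb R^d$. In the dense case put $T(x)=1$. In the sparse case, let $T(x)$ be the largest power of two with
$$r\sqrt{T(x)}\le\min\{k^{-2/5},\ \ell^{-3}\operatorname{dist}(x,\partial\Omega)\},$$
or $1$ if there is none. Write $\sigma=r\sqrt{T(x)}$ and $Y=W_{T(x)}-x$.

We absorb boundary errors with a small convex barrier. Let $\kappa=1/\log^2(1/r)\ge1/\ell$. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(y)=\kappa/(r+y)$. On $D(\bar\Omega)$, both $\Phi$ and $\Phi'$ are nonnegative and tend to zero uniformly. For $y,y+z\ge0$,
$$\Phi(y+z)-\Phi(y)\ge\Phi'(y)z+\frac{\kappa z^2}{2(r+y+|z|)}. \tag{12}$$
We claim that $f^+=f+\Phi\circ D$ satisfies, uniformly over vertices,
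$$E_xf^+(W_{T(x)})-f^+(x)\ge\sigma^2\big(\mathcal Gf(x)-o(1)\big). \tag{13}$$

Call $x$ a *bulk vertex* if $\operatorname{dist}(x,\partial\Omega)\ge C_0r$ in the dense case, or if $\sigma>k^{-2/5}/2$ in the sparse case. At such a vertex,
$$E_xY=\sigma^2(b(x)+o(1)),\qquad E_xYY^\top=\sigma^2(a(x)I+o(1)),\qquad E_x|Y|^4\le C\sigma^4.$$
By Taylor's formula, $f$ contributes $\sigma^2(\mathcal Gf(x)+o(1))$. By (12), the barrier contributes at least $-o(\sigma^2)$. This proves (13) there.

Every other vertex is within $o(1)$ of the boundary. It satisfies $E_xY=\lambda\nabla D(x)+O(\sigma\theta)$ for some $\theta\ge\sigma$, where $\theta=r+\delta$ in the dense case and $\theta\lesssim k^{-2/5}$ in the sparse case. Here $0\le\lambda\le Cr$, and $\lambda=0$ unless $D(x)<C_0r$.

The Neumann condition gives $\lambda\nabla D\cdot\nabla f=O(r^2)$. So $f$ and the linear term in (12) together contribute at least $-C\sigma\theta$.

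The increment of $D$ has second moment at least $c\sigma^2$ and fourth moment at most $C\sigma^4$. By Paley–Zygmund, its magnitude exceeds $c\sigma$ with probability bounded below. The last term in (12) thus contributes at least
$$\frac{c\kappa\sigma^2}{r+D(x)+\sigma}.$$
This is at least $c\kappa\sigma$ in the dense case. It is at least $\ell^{-C}\sigma$ in the sparse case, where $D(x)\le2\ell^3\sigma$. In both cases its ratio to $\sigma\theta$ tends to infinity. This proves (13).

Now put $S_0=0$ and $S_{i+1}=S_i+T(W_{S_i})$. Sum (13) up to the first $S_i\ge N$. Except with negligible probability, the walk moves by $o(1)$ within each of these intervals. Each interval also has length $o(r^{-2})$. Uniform continuity of $f$ and $\mathcal Gf$ shows that the expression in the lemma is at least $-o(1)$. Apply the same argument to $-f$. ∎

**Theorem 3.8.** *Under the assumptions of Section 3.1, the following holds almost surely. Whenever the starting vertices converge to $x\in\bar\Omega$, the law of $(W_{\lfloor t/r^2\rfloor})_{t\ge0}$ given the sample converges in Skorokhod space to the reflected diffusion with generator $\mathcal G$ started at $x$.*

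*Proof.* Fix $\beta>0$ and a smooth $\varphi$. Put
$$f=\mathcal R_\beta\varphi,\qquad f_n=\alpha\sum_{N\ge0}(1-\alpha)^NP^N\varphi .$$
Average Lemma 3.7 over $N$ with weights $\alpha(1-\alpha)^N$. The expression there is always $O(1+Nr^2)$, so large values of $Nr^2$ have uniformly small total contribution. Since $f-\mathcal Gf/\beta=\varphi$, we obtain
$$\max_i|f_n(X_i)-f(X_i)|\to0. \tag{14}$$
It follows that, uniformly on the vertices,
$$r^{-2}(P-I)f_n=\frac{\beta(f_n-\varphi)}{1-\alpha}\to\mathcal Gf .$$
The functions $\mathcal R_\beta\varphi$ form a core, because smooth functions are dense in $C(\bar\Omega)$. If every $f$ in a core of a Feller generator has approximants with these two uniform limits, the rescaled chains converge weakly to the Feller process (Ethier and Kurtz, 1986, Theorems 1.6.5 and 4.2.12). ∎

### 3.7 Consistency of PageRank

**Theorem 3.9.** *Under the assumptions of Section 3.1, the following holds almost surely for every $\beta\ge0$. The PageRank vectors $\pi_n$ converge weakly to $m_\beta(x)\,dx$. For every compact $\Gamma\subset\Omega$,*
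$$\max_{i\le n:\,X_i\in\Gamma}\Big|\,n\pi_n(X_i)-\frac{m_\beta(X_i)}{p(X_i)}\Big|\to0 .$$

*Proof. Step 1: weak convergence.* If $\beta=0$, integrate Lemma 3.7 against $\pi_n$ with $N=\lfloor r^{-2}\rfloor$. This gives $\pi_n(\mathcal Gf)\to0$. For smooth $\varphi$, choose $f$ with $\mathcal Gf=\varphi-\int\varphi m_0$. If $\beta>0$, then (14) and symmetry of $\mathcal R_\beta$ in $L^2(m_0)$ give
$$\pi_n(\varphi)=\nu_n(f_n)\to\int p\,\mathcal R_\beta\varphi=\int m_\beta\varphi .$$

*Step 2: descent through scales.* Let $\zeta$ be a smooth radial probability density supported in the unit ball, with $\zeta(0)>0$. Put $\zeta_\rho=\rho^{-d}\zeta(\cdot/\rho)$ and $U_\rho=\zeta_\rho*\pi_n$. By Newton's theorem, there is a smooth $f$ supported in $B(0,2)$ with $\Delta f=\zeta_1-\zeta_2$.

Fix a compact neighborhood $\Gamma'\subset\Omega$ of $\Gamma$, and a small $\rho_0>0$. Let $C_0r\le\rho\le\rho_0$, let $x$ lie within $4\rho$ of $\Gamma'$, and put $f_\rho(y)=\rho^{2-d}f((y-x)/\rho)$.

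In the sparse case with $\rho\ge\ell^2r$, choose the largest power of two $T$ such that $\sigma=r\sqrt T\le\min(\rho/\ell^2,k^{-2/5})$. Otherwise take $T=1$ and $\sigma=r$. Combine Taylor's formula with Proposition 3.6 or Lemma 3.1, respectively. At vertices $y\in B(x,4\rho)$, this gives
$$\frac{P^Tf_\rho(y)-f_\rho(y)}{\sigma^2}=\frac{a(x)}2\Delta f_\rho(y)+O(\rho^{-d}\epsilon_\rho),\qquad \epsilon_\rho=\rho+\frac r\rho+\ell^{-2}. \tag{15}$$

Outside $B(x,4\rho)$, the functions $P^jf_\rho$ with $j\le T$ are negligible. For $T=1$ they vanish there. Otherwise, apply the tail bound of Proposition 3.6 at the first entrance into $B(x,4\rho)$. The walk must then travel a further distance $\rho$ to reach the support of $f_\rho$.

Iterating the PageRank equation gives
$$\pi_n=(1-\alpha)^T\pi_nP^T+\alpha\sum_{j<T}(1-\alpha)^j\nu_nP^j .$$
Hence, up to a negligible term,
$$|\pi_n(P^Tf_\rho-f_\rho)|\le C\beta\sigma^2\rho^{2-d}\,(\pi_n+\nu_n)(B(x,4\rho)).$$
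By (1), $\nu_n(B(x,4\rho))\le C\rho^d$. By a covering argument, $\pi_n(B(x,4\rho))\le C\rho^d\sup_{B(x,4\rho)}U_{2\rho}$. Integrating (15) against $\pi_n$ therefore yields
$$|U_\rho(x)-U_{2\rho}(x)|\le C\epsilon_\rho\Big(1+\sup_{B(x,4\rho)}U_{2\rho}\Big). \tag{16}$$

Let $M_\rho$ be one plus the supremum of $U_\rho$ over the $4\rho$-neighborhood of $\Gamma'$. By (16), $M_\rho\le(1+C\epsilon_\rho)M_{2\rho}$.

Fix $L\ge C_0$, and double $\rho$ from $Lr$ until it exceeds $\rho_0$. The errors $\epsilon_\rho$ sum to $O(\rho_0+1/L)+o(1)$. At the top scale, Step 1 gives $U_\rho-\zeta_\rho*m_\beta\to0$ uniformly. So the $M_\rho$ are uniformly bounded. Sum (16), let $n\to\infty$, and then let $\rho_0\to0$. We obtain
$$\limsup_{n\to\infty}\ \sup_{\Gamma'}|U_{Lr}-m_\beta|\le C/L. \tag{17}$$

*Step 3: single vertices.* By (17), balls of radius $O(r)$ near $\Gamma$ have $\pi_n$-mass $O(r^d)$. The PageRank equation then gives $\pi_n(y)\le C/n$ at vertices near $\Gamma$.

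Fix a vertex $x\in\Gamma$; all estimates below are uniform in $x$. Let $R_0=rp(x)^{-1/d}$, let $K_0$ be the uniform density on $B(0,R_0)$, and put $u=K_0*\pi_n$. The function $u$ is bounded near $\Gamma$.

By Lemma 3.1 and (1), the in-neighbors of $x$ differ from the vertices in $B(x,R_0)$ by $o(k)$ points. Thus
$$n\pi_n(x)=\frac nk\,\pi_n(B(x,R_0))+o(1)=\frac{u(x)}{p(x)}+o(1).$$

For vertices $z$ within $O(r)$ of $x$, applying (1) to intersections of balls gives
$$\int P(z,dw)K_0(w-y)=K_0^{*2}(z-y)+o(r^{-d}).$$
Both kernels vanish unless $|z-y|\le Cr$. The PageRank equation now gives $u=K_0*u+o(1)$ within distance $O(r)$ of $x$. Hence $u(x)=K_0^{*N}*u(x)+o(1)$ for every fixed $N$.

For fixed $L$, the local central limit theorem gives $\|K_0^{*N}-K_0^{*N}*\zeta_{Lr}\|_{L^1}\to0$ as $N\to\infty$, uniformly in $n$ and $x$. Moreover,
$$K_0^{*N}*\zeta_{Lr}*u=K_0^{*(N+1)}*U_{Lr}.$$
Apply (17), and let $n$, then $N$, and then $L$ tend to infinity. This gives $u(x)-m_\beta(x)\to0$ uniformly. ∎

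**Remark 3.10.** For $\beta=0$, the limit $m_0/p$ is continuous and proportional to $p^{1+2/d}$. The functions $n\pi_n$ are therefore equicontinuous on compact subsets of $\Omega$. The estimator $(n\pi_n)^{d/(d+2)}$ of Hashimoto et al. converges there to a constant multiple of $p$. Their conjecture cannot hold up to the boundary for all the graphs they allow. In a graph of constant radius, the stationary distribution is proportional to the degree, which drops by half across a vanishing boundary layer.

## 4 Conclusion

In dimension at least two, the walk on a directed $k$-NN graph has its predicted diffusion limit and PageRank limit once $k$ exceeds a power of $\log n$. This replaces a polynomial degree requirement and removes the equicontinuity hypothesis from the stationary limit.

Three questions remain. We did not optimize the exponent $C_*$, and the proof does not reach $k$ of order $\log n$. Dimension one is excluded, because the fluctuation sum in Lemma 3.4 then grows polynomially. Finally, the profile of $n\pi_n$ inside the boundary layer is not determined here.
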